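# Multi-Task Bargaining Reaches Proper Pareto Stationarity at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash-MTL trains a multi-task model by letting the tasks bargain over each update direction. Its known guarantees concern Pareto stationarity, which holds as soon as one task has converged, however much the others could still gain. We study the stronger requirement that no task can gain without hurting another. Suppose there are $K$ tasks with $L$-smooth losses and initial gaps at most $\Delta$, and that no loss may rise by more than $H$. We show that Nash-MTL with a constant learning rate meets the stronger requirement to accuracy $\epsilon$ in $O(K^2L\Delta^2/(\min\{H,\Delta\}\epsilon^2))$ steps. We prove a matching lower bound for all randomized first-order algorithms, and matching bounds for stochastic gradients. For convex losses, we show that the original step size can lead to a dominated point, and we give step sizes under which the iterates converge to a Pareto optimal point.

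## 1. Introduction

In multi-task learning (MTL), one model is trained on several losses whose gradients may conflict. Many MTL optimizers therefore merge the task gradients into a direction that helps every task. Navon et al. (2022) proposed choosing this direction by Nash bargaining. Their main theorem states that the resulting algorithm, Nash-MTL, has a subsequence converging to a Pareto stationary point. It assumes bounded sublevel sets and, away from stationary points, linearly independent gradients. Hu et al. (2026) and Zhao (2026) removed both assumptions and obtained $O(T^{-1/2})$ rates for a rescaled update.

These guarantees share a weakness. A point where one task has zero gradient is Pareto stationary, so an optimizer that ignores all the other tasks reaches such a point. The weakness also affects Nash-MTL. On the two non-conflicting losses $x^2/2$ and $y^2/2$, started at $(1,2)$, the step size in the original theorem leads to $(0,1)$.

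Here we measure, for each task, the largest first-order gain it could still obtain without hurting any other task. We ask that these gains be at most $\epsilon$ on average, and that no loss exceed its initial value by more than $H$. Either demand alone is easy: gradient descent on the sum of the losses meets the first, and standing still meets the second. We show that meeting both costs

$$
\Theta\!\left(\frac{K^2L\Delta^2}{\min\{H,\Delta\}\,\epsilon^2}\right)
$$

queries, and that Nash-MTL with a constant learning rate attains this bound. The guarantee for each task depends only on $K$ and on that task's own smoothness and initial gap.

We then treat gradients with variance $\sigma^2$. For $H\le\Delta$, the optimal cost grows by $\Theta(K^4L\Delta^4\sigma^2/(H^3\epsilon^4))$, and a momentum version of Nash-MTL attains it. Finally, we show that the convex theorem of Navon et al. is false as stated, and we recover its conclusion, for any number of tasks, with different step sizes.

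## 2. Background

### 2.1. Pareto Optimality

Let $\ell_1,\dots,\ell_K:\mathbb R^n\to\mathbb R$ be differentiable, and let $G=G(\theta)$ have columns $g_i=\nabla\ell_i(\theta)$. A point is *Pareto optimal* if no other point lowers one loss without raising another. It is *weakly Pareto optimal* if no other point lowers all the losses. It is *Pareto stationary* if

$$
\gamma(\theta)=\min\{\|Gp\|:\ p\ge0,\ \|p\|_1=1\}
$$

is zero. We define the *available gain* of task $i$ by

$$
s_i(G)=\max\{g_i^\top v:\ \|v\|\le1,\ G^\top v\ge0\}=\min\{\|G\lambda\|:\ \lambda\ge0,\ \lambda_i\ge1\}. \tag{1}
$$

The maximum is the norm of the projection of $g_i$ onto the cone $\{v:G^\top v\ge0\}$. The minimum is the distance from $g_i$ to the polar cone $\{-G\nu:\nu\ge0\}$. They agree by Moreau's decomposition. We write $s_i(\theta)=s_i(G(\theta))$ and

$$
S(\theta)=\frac1K\sum_{i=1}^K s_i(\theta).
$$

By (1), $\gamma\le\min_i s_i\le S$. Also, $S=0$ exactly when a combination of the gradients with *strictly positive* weights vanishes. Following Kuhn & Tucker (1951), we call this *proper* Pareto stationarity.

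If the losses are convex and $y$ is no worse than $\theta$ in every task, then $g_j^\top(\theta-y)\ge\ell_j(\theta)-\ell_j(y)\ge0$ for all $j$. Hence

$$
\ell_i(\theta)-\ell_i(y)\le\|\theta-y\|\,s_i(\theta). \tag{2}
$$

In the convex case, then, $S=0$ implies Pareto optimality, whereas $\gamma=0$ implies only weak Pareto optimality.

Given an initial point $\theta_0$, we call $\theta$ an **$(\epsilon,H)$-solution** if

$$
S(\theta)\le\epsilon\qquad\text{and}\qquad \ell_i(\theta)\le\ell_i(\theta_0)+H\quad\text{for all }i.
$$

### 2.2. Nash Bargaining Solution

The Nash bargaining solution maximizes the product of the players' gains over a disagreement point (Nash, 1953). Nash-MTL applies it to the utilities $g_i^\top v$ on a ball, with disagreement point zero. The solution is proportional to $G\alpha$, where $\alpha>0$ solves $G^\top G\alpha=1/\alpha$ elementwise.

In this game, $(s_1,\dots,s_K)$ is the ideal point of Kalai & Smorodinsky (1975). It is classical that the Nash solution gives each player at least a $1/K$ fraction of its ideal gain (see Thomson, 1994). Our upper bounds rest on this property.

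## 3. Method

We keep the Nash-MTL direction wherever it is defined. Since we want to continue past Pareto stationary points, we first extend it to them.

### 3.1. Bargaining Beyond Pareto Stationarity

Place the disagreement utility of each task at $-\delta$, where $\delta\ge0$. The original game has $\delta=0$. Let

$$
V=\{v:\ g_i^\top v+\delta\ge0\ \text{ for all }i\},\qquad I=\{i:\ g_i^\top v+\delta>0\ \text{ for some }v\in V\}.
$$

A task outside $I$ has nothing to gain. It leaves the product but keeps its constraint. Define

$$
\mathcal N_\delta(G)=\arg\max_{v\in V}\ \frac1K\sum_{i\in I}\log(g_i^\top v+\delta)-\frac12\|v\|^2. \tag{3}
$$

**Claim 3.1.** *The maximizer $d=\mathcal N_\delta(G)$ exists and is unique. Put $w_i=g_i^\top d+\delta\ge0$.*

*(a) We have $d=G\lambda$ for some $\lambda$ with $\lambda_i=1/(Kw_i)$ for $i\in I$ and $\lambda_i\ge1$ for $i\notin I$.*

*(b) We have $\|d\|^2+\delta\|\lambda\|_1=|I|/K\le1$.*

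*(c) For all $i$, $s_i(G)\le Kw_i$. If each column of $G'$ is within distance $\delta$ of the corresponding column of $G$, then $s_i(G')\le\frac54Kw_i$.*

*Proof.* The objective is finite at an average of points witnessing $i\in I$, or at $0$ if $I$ is empty. It is upper semicontinuous and strongly concave, so it has a unique maximizer. There, $w_i>0$ on $I$ and $w_i=0$ off $I$.

(a) The constraints are linear, so the KKT conditions give $d=G\lambda$ with $\lambda_i=1/(Kw_i)$ on $I$ and $\lambda_i\ge0$ off $I$. Suppose $j\notin I$. Then $\delta=0$, and $g_j^\top v=0$ whenever $G^\top v\ge0$. By Farkas' lemma, there is $\nu\ge0$ with $\nu_j\ge1$ and $G\nu=0$. Since $\sum_i\nu_iw_i=(G\nu)^\top d=0$, the vector $\nu$ vanishes on $I$. Add one such vector to $\lambda$ for each $j\notin I$.

(b) Both sides of the identity equal $\sum_i\lambda_iw_i$.

(c) Let $e=\max_j\|g_j'-g_j\|\le\delta$, and take $\|v\|\le1$ with $G'^\top v\ge0$. For $i\in I$,

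$$
\frac{g_i'^\top v}{Kw_i}\le\sum_j\lambda_jg_j'^\top v\le\|d\|+e\|\lambda\|_1 .
$$

By (b), the right side is at most $1$ when $e=0$, and at most $\|d\|+1-\|d\|^2\le5/4$ in general. If $i\notin I$, then $\delta=0$, $G'=G$ and $s_i(G)=0$. ∎

When $\delta=0$ and $\gamma>0$, every task belongs to $I$, and $\alpha=\sqrt K\lambda$ solves $G^\top G\alpha=1/\alpha$. Thus $d=G\alpha/\sqrt K$ is the Nash-MTL direction with unit length. Like that direction, $\mathcal N_0$ is unchanged when individual losses are multiplied by positive constants.

### 3.2. The Algorithm

> **Algorithm 1.** *Input:* initial point $\theta_0$, step sizes $\eta_t>0$, shifts $\delta_t\ge0$.
>
> For $t=0,1,\dots$:
> 1. Set $M_t=G(\theta_t)$, or an estimate of it.
> 2. Compute $d_t=\mathcal N_{\delta_t}(M_t)$, with $\lambda_t$ and $w_t$ as in Claim 3.1.
> 3. Set $\theta_{t+1}=\theta_t-\eta_td_t$.

With exact gradients, $\delta_t=0$ and constant $\eta_t$, this is Algorithm 1 of Navon et al., extended to Pareto stationary points. Their theorems use a different, adaptive step size.

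With noisy gradients, we fix $\beta\in(0,1]$ and let $M_0$ be the mean of $\lceil1/\beta\rceil$ samples at $\theta_0$. Each later step draws one sample $\widehat G_t$ at $\theta_t$ and sets

$$
M_t=(1-\beta)M_{t-1}+\beta\widehat G_t. \tag{4}
$$

## 4. Related Work

The multiple-gradient descent algorithm (MGDA) approaches Pareto stationarity (Fliege & Svaiter, 2000; Désidéri, 2012). In the convex case, quasi-Fejér arguments give convergence to a weakly Pareto optimal point (Graña Drummond & Svaiter, 2005), and our convex proof uses an argument of this kind. Hu & Yu (2025) pointed out that MGDA can stall at poor stationary points, and refined stationarity using the sparsity of the dependence of losses on variables.

Projections onto the cone in (1) underlie DualProj (Lopez-Paz & Ranzato, 2017) and UPGrad (Quinton & Rey, 2024). Quinton & Rey prove that the UPGrad losses converge to the Pareto front of a convex problem, provided its weights stay bounded. Our convex theorem needs no such condition. The dual form of $s_i$ is an unscaled KKT residual without complementarity. Related residuals appear in constrained and bilevel optimization (Birgin et al., 2016; Cao et al., 2025).

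The closest results are those of Hu et al. (2026) and Zhao (2026). Both analyze the rescaled direction $G\alpha/\|\alpha\|_1$ without linear independence. Hu et al. prove $\min_{t\le T}\gamma(\theta_t)=O(T^{-1/2})$ for it and for many other aggregators. With exact weights, Zhao proves that every loss decreases and that $\min_{t<T}\gamma(\theta_t)\le K\sqrt{2L\min_i\Delta_i/T}$, where $\Delta_i$ is the initial gap of task $i$. Zhao also treats inexact weights and gradient errors. These bounds for Nash aggregation concern $\gamma$, and Section 6 shows that the rescaled update can keep $S$ bounded away from zero.

Our estimate of the error in (4) is that of Cutkosky & Mehta (2020). Fernando et al. (2023) used per-task gradient tracking in multi-objective learning. Our lower bounds are reductions from the single-task bounds of Carmon et al. (2020) and Arjevani et al. (2023). The reductions supply the dependence on $K$ and $H$.

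## 5. Analysis

The first assumption below holds throughout. The other two are used only where stated.

**Assumption 5.1.** Each $\ell_i$ has an $L_i$-Lipschitz gradient on $\mathbb R^n$, and $\Delta_i=\ell_i(\theta_0)-\inf\ell_i$ is finite. We fix positive numbers $L\ge\max_iL_i$ and $\Delta\ge\max_i\Delta_i$.

An *exact query* returns all $K$ loss values and gradients at a point.

**Assumption 5.2 (noisy queries).** A query at $\theta$ returns the loss values and a matrix $\widehat G$, drawn with fresh randomness, such that $\mathbb E\widehat G=G(\theta)$ and $\mathbb E\|\widehat G-G(\theta)\|_F^2\le\sigma^2$.

**Assumption 5.3 (convexity).** The losses are convex, and their sum has bounded sublevel sets.

**Theorem 5.4.** *Run Algorithm 1 with exact gradients and $\delta_t=0$.*

*(a) With a constant step size $\eta$, for every task $i$ and every $T\ge1$,*

$$
\frac1T\sum_{t<T}s_i(\theta_t)\le K\Big(\frac{\Delta_i}{\eta T}+\frac{L_i\eta}2\Big),\qquad
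\sum_{t<T}\big(\ell_i(\theta_{t+1})-\ell_i(\theta_t)\big)_+\le\frac{L_i\eta^2T}2 .
$$

*(b) Given $\epsilon,H>0$, let $h=\min\{H,\Delta\}$, $T=\lceil2K^2L\Delta^2/(h\epsilon^2)\rceil$ and $\eta=\sqrt{2h/(LT)}$. The iterate that minimizes $\sum_iw_{t,i}$ over $t<T$ is an $(\epsilon,H)$-solution.*

*(c) If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then every loss converges. Every cluster point $\theta^*$ is Pareto stationary, satisfies $\ell_i(\theta^*)=\lim_t\ell_i(\theta_t)$ for all $i$, and is the limit of a subsequence along which $S\to0$.*

*Proof sketch.* A step lowers $\ell_i$ by at least $\eta_tw_{t,i}-L_i\eta_t^2/2$, and $w_{t,i}\ge s_i(\theta_t)/K$. We sum this separately for each task. For (c), we show that the step sizes spent near any cluster point have infinite sum. ∎

With $\eta=\sqrt{2\Delta_i/(LT)}$, the first bound in (a) is at most $K\sqrt{2L\Delta_i/T}$. For the task with the smallest gap, this is Zhao's bound with $\gamma$ replaced by the larger quantity $s_i$. If the sublevel sets are bounded, cluster points exist, so (c) contains the conclusion of the original non-convex theorem.

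With noise, a small positive shift lets the bargain tolerate errors in the gradients.

**Theorem 5.5.** *Let Assumption 5.2 hold, with $0<H\le\Delta$ and $0<\epsilon\le\sqrt{L\Delta}$. Run Algorithm 1 with the estimate (4) and the constant parameters*

$$
\delta=\frac{H\epsilon}{100K\Delta},\quad \beta=\min\Big\{1,\frac{\delta^2}{400\sigma^2}\Big\},\quad \eta=\frac{\beta\delta}{20L},\quad T=\Big\lceil\frac H{4\eta\delta}\Big\rceil .
$$

*An iterate drawn uniformly from $\theta_0,\dots,\theta_{T-1}$ is an $(\epsilon,H)$-solution with probability at least $2/3$. The number of queries is $O(Q_\sigma)$, where*

$$
Q_\sigma=\frac{K^2L\Delta^2}{H\epsilon^2}+\frac{K^4L\Delta^4\sigma^2}{H^3\epsilon^4}.
$$

Both query bounds are optimal up to numerical constants.

**Theorem 5.6.** *There is a numerical constant $c>0$ with the following property. Let $K\ge2$, $0<\epsilon\le c\sqrt{L\Delta}$ and $H\in(0,\infty]$. Suppose a randomized algorithm makes at most $Q$ queries and returns an $(\epsilon,H)$-solution with probability at least $2/3$ on every problem satisfying Assumption 5.1, in every dimension. With exact queries,*

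$$
Q\ge c\,\frac{K^2L\Delta^2}{\min\{H,\Delta\}\,\epsilon^2}.
$$

*If $H\le\Delta$ and the algorithm has this guarantee for every oracle satisfying Assumption 5.2, then $Q\ge c\,Q_\sigma$.*

*Proof sketch.* For $H\le\Delta$, we give $K-1$ tasks a private coordinate each and charge the last task for moving these coordinates. The tolerance $H$ forces half of them to stay far from their optima. The last task also contains a hard single-task function $F$. While $\|\nabla F\|\gtrsim H\epsilon/(K\Delta)$, descending on $F$ offsets the charge, so the available gains stay large. For $H>\Delta$, all tasks share $F$ and can transfer gains to one another, which makes $S$ at least of order $\min\{K\|\nabla F\|,\sqrt{L\Delta}\}$. ∎

Letting $H\to0$ shows that no dimension-free bound exists if losses may not rise at all. However, if $\theta_0$ is not Pareto stationary, a first exact Nash step of length $\eta_0=\min_iw_{0,i}/L$ lowers every loss by at least $L\eta_0^2/2$. Applying Theorem 5.4(b) from there with $H=L\eta_0^2/2$ leaves no task worse off than at $\theta_0$.

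We turn to convex losses. The difficulty is that the weights $\lambda_t$ can be unbounded near the front, where they magnify small increases in the losses. We give two schedules that control this effect. Fix $H>0$ and put $b=\min\{1,\sqrt{H/(2L)}\}$.

**Schedule A (original game).** Set $\delta_t=0$, $b_{-1}=b$ and $\eta_t=b_t/(t+1)$, with $b_t$ chosen as follows. Let $k(t)=\lfloor\sum_{r<t}\eta_r\rfloor$. Call $t$ a *checkpoint* unless an earlier checkpoint $\tau$ with $k(\tau)=k(t)$ satisfies

$$
\|\theta_t-\theta_\tau\|+\|d_t-d_\tau\|\le2^{-k(t)}. \tag{5}
$$

At a checkpoint, set $b_t=\min\{b_{t-1},(2^{k(t)}\|\lambda_t\|_1)^{-1/2}\}$. Otherwise set $b_t=b_{t-1}$.

**Schedule B (fixed in advance).** Set $\eta_t=b/((t+2)\log(t+2))$ and $\delta_t=L\eta_t/2$.

**Theorem 5.7.** *Under Assumption 5.3, Algorithm 1 with exact gradients and either schedule converges to a Pareto optimal point. The increases of each loss over the whole run sum to at most $H$.*

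Complete proofs are in Appendix A.

## 6. Examples

We give three exact examples, which show that both the step size and the direction matter.

### 6.1. The Original Step Size

Theorem 5.5 of Navon et al. (2022) asserts convergence to a Pareto optimal point for convex losses, under the update $\theta\leftarrow\theta-\mu G\alpha$ with $\mu=\min_i1/(LK\alpha_i)$. Its proof establishes weak Pareto optimality, and the stronger assertion fails. Take

$$
\ell_1(x,y)=\tfrac12x^2+\tfrac12(|y|-3)_+^2,\qquad \ell_2(x,y)=\tfrac12y^2+\tfrac12(|x|-3)_+^2,\qquad\theta_0=(1,2).
$$

Both losses are convex and $1$-smooth, with bounded sublevel sets. For $0<x<y<3$, we have $\alpha=(1/x,1/y)$, $G\alpha=(1,1)$ and $\mu=x/2$. Hence

$$
\theta_t=(2^{-t},\,1+2^{-t})\to(0,1).
$$

The gradients are independent at every iterate and the limit is Pareto stationary, so all their assumptions hold. Yet the origin dominates $(0,1)$, and $S(\theta_t)\ge1/2$ for all $t$.

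The rescaled direction here is $G\alpha/\|\alpha\|_1=\frac{xy}{x+y}(1,1)$. With step sizes at most $1/L=1$, it also preserves $x>0$ and $y=x+1$, so again $S\ge1/2$.

### 6.2. The Minimum-Norm Direction

Take $\ell_1=x^2/2$ and $\ell_2=(x^2+y^2)/2$. The MGDA direction is always $(x,0)$. For any step sizes, $y$ never changes and $s_2\ge|y_0|$. Thus Theorem 5.4 has no analogue for MGDA.

### 6.3. Monotone Methods

Consider a deterministic first-order method whose successive queries never increase a loss, on any $1$-smooth problem satisfying Assumption 5.3. We show that it cannot always converge to a Pareto optimal point.

On $\mathbb R$, let problem $P_u$ have $\theta_0=1$, $\ell_1=\frac12\operatorname{dist}(\theta,[-u,0])^2$ and $\ell_2=\frac12(\theta+3)^2$. The only Pareto optimal point of $P_3$ is $-3$.

Suppose the run on $P_3$ makes a negative query, and call the first one $-u$. The runs on $P_0$ and $P_u$ make the same queries up to and including this one. Monotonicity on $P_0$ gives $u\le1$. Monotonicity on $P_u$ confines all later queries to $[-u,0]$. Since $P_u$ and $P_3$ give the same answers there, their runs coincide forever. So the run on $P_3$ never goes below $-1$.

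## 7. Conclusion

Nash-MTL with a constant learning rate approaches proper Pareto stationarity while protecting every task, at a cost that is minimax optimal in $K$, $L$, $\Delta$, $H$ and $\epsilon$. A momentum version is optimal under noise, and suitable decreasing steps give Pareto optimal limits for convex losses.

The rates concern a selected or random iterate and assume that (3) is solved exactly. We do not claim that Nash-MTL is the only optimal method. In the convex case, (2) turns these rates into bounds on the remaining improvement in loss, but we prove no last-iterate rate in Theorem 5.7. Schedule A may also store many checkpoints. Whether a schedule fixed in advance suffices when $\delta_t=0$ is left open.

## A. Proofs

**Lemma A.1.** *Let $e_t$ be the largest column norm of $M_t-G(\theta_t)$. For every task $i$,*

$$
\ell_i(\theta_{t+1})\le\ell_i(\theta_t)-\eta_tw_{t,i}+\eta_t\big(\delta_t+e_t+L_i\eta_t/2\big). \tag{6}
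$$

*Proof.* Claim 3.1(b) gives $\|d_t\|\le1$. By smoothness,

$$
\ell_i(\theta_{t+1})\le\ell_i(\theta_t)-\eta_t\nabla\ell_i(\theta_t)^\top d_t+L_i\eta_t^2/2.
$$

By the definitions of $w_t$ and $e_t$, we have $\nabla\ell_i(\theta_t)^\top d_t\ge w_{t,i}-\delta_t-e_t$. ∎

### Proof of Theorem 5.4

Here $\delta_t=e_t=0$.

(a) The bound on the increases follows from (6) and $w_{t,i}\ge0$. Summing (6) gives

$$
\eta\sum_{t<T}w_{t,i}\le\Delta_i+L_i\eta^2T/2. \tag{7}
$$

Now use $s_i(\theta_t)\le Kw_{t,i}$.

(b) Since $L\eta^2T/2=h\le H$, every iterate with $t<T$ meets the loss constraints. By Claim 3.1(c) and (7), the selected iterate satisfies

$$
S(\theta_t)\le\sum_iw_{t,i}\le\frac{K(\Delta+h)}{\eta T}\le K\Delta\sqrt{\frac{2L}{hT}}\le\epsilon .
$$

(c) By (6), the sequence $\ell_i(\theta_t)+\frac L2\sum_{r\ge t}\eta_r^2$ is nonincreasing. It is bounded below, so $\ell_i(\theta_t)$ converges. By continuity, the limit is $\ell_i(\theta^*)$ for any cluster point $\theta^*$. Summing (6) and using Claim 3.1(c) also gives $\sum_t\eta_tS(\theta_t)<\infty$.

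Fix $\rho>0$ and let $J=\{t:\|\theta_t-\theta^*\|<\rho\}$. We claim that $\sum_{t\in J}\eta_t=\infty$. This is clear if $J$ contains all large $t$. Otherwise, the iterates make infinitely many disjoint trips from the ball of radius $\rho/2$ around $\theta^*$ to their first exit from the ball of radius $\rho$. Every step of such a trip has its index in $J$ and length at most $\eta_t$. Each trip therefore contributes at least $\rho/2$ to the sum, which proves the claim.

It follows that $\liminf_{t\in J}S(\theta_t)=0$. Letting $\rho\to0$ gives a subsequence that converges to $\theta^*$ with $S\to0$. Since $\gamma\le S$ and $\gamma$ is continuous, $\gamma(\theta^*)=0$. ∎

### Proof of Theorem 5.5

The hypotheses give $\delta^2\le LH/10^4$. Hence $\eta\delta\le H/12$, and

$$
H/4\le T\eta\delta\le H/3. \tag{8}
$$

*Tracking error.* Write $M_t-G(\theta_t)=B_t+Z_t$, where $B_0=0$, $Z_0=M_0-G(\theta_0)$, and

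$$
B_t=(1-\beta)\big(B_{t-1}+G(\theta_{t-1})-G(\theta_t)\big),\qquad Z_t=(1-\beta)Z_{t-1}+\beta\big(\widehat G_t-G(\theta_t)\big).
$$

Each step has length at most $\eta$, so by induction every column of $B_t$ has norm at most $L\eta/\beta$.

Next, $\mathbb E\|Z_0\|_F^2\le\beta\sigma^2$. The new noise has conditional mean zero, so

$$
\mathbb E\|Z_t\|_F^2\le(1-\beta)^2\,\mathbb E\|Z_{t-1}\|_F^2+\beta^2\sigma^2 .
$$

By induction, $\mathbb E\|Z_t\|_F^2\le\beta\sigma^2$ for all $t$. Therefore

$$
\mathbb E\,e_t\le L\eta/\beta+\sigma\sqrt\beta\le\delta/10. \tag{9}
$$

*Progress.* Put $R=\eta\sum_{t<T}(\delta+e_t+L\eta/2)$. By (6), no loss exceeds its initial value by more than $R$ during the run, and $\eta\sum_{t<T}w_{t,i}\le\Delta+R$.

Since $L\eta/2\le\delta/40$, (8) and (9) give $\mathbb ER\le H\le\Delta$. For the uniformly drawn index $\tau$,

$$
\mathbb E\sum_iw_{\tau,i}\le\frac{2K\Delta}{\eta T}\le\frac{8K\Delta\delta}H=0.08\,\epsilon .
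$$

By Markov's inequality, each of the events

$$
\sum_{t<T}e_t\le T\delta,\qquad e_\tau\le\delta,\qquad\sum_iw_{\tau,i}\le0.8\,\epsilon
$$

fails with probability at most $1/10$. The first implies $R\le3T\eta\delta\le H$. On the other two, Claim 3.1(c), applied to $M_\tau$ with $G'=G(\theta_\tau)$, gives $S(\theta_\tau)\le\frac54\sum_iw_{\tau,i}\le\epsilon$. The success probability is thus at least $7/10$.

*Cost.* We have $T=\lceil5LH/(\beta\delta^2)\rceil\ge\lceil1/\beta\rceil$. The number of queries is therefore at most

$$
2T=O\Big(\frac{LH}{\delta^2}\Big(1+\frac{\sigma^2}{\delta^2}\Big)\Big)=O(Q_\sigma).\qquad∎
$$

### Proof of Theorem 5.6

We use the following published result, with its failure probability set to $1/2$.

**Lemma A.2** (Arjevani et al., 2023, Lemmas 6 and 7 of the arXiv version). *There are numerical constants $\Delta_0,L_0,\varsigma>0$ with the following property. For every integer $N\ge3$ and $p\in(0,1]$, there is a random function $\widehat F$ on some $\mathbb R^m$, with an unbiased gradient estimator, such that:*

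1. *$\widehat F$ is always $L_0$-smooth, $\widehat F(0)-\inf\widehat F\le\Delta_0N$, and the estimator has variance at most $\varsigma^2(1-p)/p$.*
2. *For every randomized algorithm that observes values of $\widehat F$ and estimated gradients, with probability at least $1/2$, all queries of index at most $(N-\log4)/(2p)$ have $\|\nabla\widehat F\|\ge1/2$.*

*Rescaling.* Given $a,B>0$ and $\sigma\ge0$, set

$$
\rho=\frac{2aL_0}L,\quad F(z)=\frac{L\rho^2}{L_0}\widehat F(z/\rho),\quad N=\Big\lfloor\frac{LB}{4L_0\Delta_0a^2}\Big\rfloor,\quad\frac1p=1+\frac{\sigma^2}{4a^2\varsigma^2}.
$$

Then $\nabla F(z)=2a\nabla\widehat F(z/\rho)$. The function $F$ is $L$-smooth, has $F(0)-\inf F\le B$, and has an estimator of variance at most $\sigma^2$. For $\sigma=0$, the estimator is exact.

Consequently, there is a numerical $c_1>0$ such that the following holds whenever $a^2\le c_1LB$. With probability at least $1/2$, an algorithm has $\|\nabla F\|\ge a$ at all queries of index at most

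$$
c_1\frac{LB}{a^2}\Big(1+\frac{\sigma^2}{a^2}\Big). \tag{10}
$$

*Reduction.* We build losses in the variables $\theta=(x,z)$, with $\theta_0=0$, that have two properties. One query to the losses can be simulated with one query to $F$, and every $(\epsilon,H)$-solution has $\|\nabla F(z)\|<a$.

Count the algorithm's output as one more query. Since it succeeds with probability greater than $1/2$, the number $Q+1$ must exceed (10). In both constructions, $a^2/(LB)=O(\epsilon^2/(L\Delta))$. For small $c$, therefore, $a^2\le c_1LB$ holds and (10) is at least $2$. So $Q$ is at least half of (10). Below, $\mathbf e_i$ denotes a coordinate vector.

**Case $H\le\Delta$.** Let $K'=K-1$ and $x\in\mathbb R^{K'}$, and set

$$
X=\frac\Delta{6\epsilon},\qquad B=H,\qquad a=\frac{16H}{K'X}\le\frac{192H\epsilon}{K\Delta}.
$$

Define

$$
\ell_i(x,z)=\Delta\Big(1-\frac{x_i}X\Big)^2\quad(i\le K'),\qquad\ell_K(x,z)=F(z)+\frac{16H}{K'X^2}\|x\|^2 .
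$$

All initial gaps are at most $\Delta$. The quadratic terms have curvature at most $32\Delta/X^2=1152\epsilon^2/\Delta$, which is at most $L$ for small $c$. Only the last column of $G$ is noisy, so Assumption 5.2 holds.

Suppose $\ell_K(x,z)\le\ell_K(0)+H$ and $\|\nabla F(z)\|\ge a$. Since $F(z)\ge F(0)-H$, we get $\|x\|^2\le K'X^2/8$. Thus at least $K'/2\ge K/4$ indices satisfy $|x_i|\le X/2$. For such an index $i$, consider the unit vector

$$
v=\frac1{\sqrt2}\Big(-\mathbf e_i,\ \frac{\nabla F(z)}{\|\nabla F(z)\|}\Big).
$$

We have $g_j^\top v=0$ for $j\notin\{i,K\}$, and

$$
g_K^\top v=\frac1{\sqrt2}\Big(\|\nabla F(z)\|-\frac{32Hx_i}{K'X^2}\Big)\ge0,\qquad g_i^\top v\ge\frac\Delta{\sqrt2X}>4\epsilon .
$$

So $s_i>4\epsilon$ for at least $K/4$ tasks, and $S>\epsilon$. Hence every $(\epsilon,H)$-solution has $\|\nabla F(z)\|<a$. Substituting $a$ and $B$ into (10) gives $Q=\Omega(Q_\sigma)$. Taking $\sigma=0$ gives the bound for exact queries.

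**Case $H>\Delta$.** Let $\sigma=0$, $x\in\mathbb R^K$, $r=\sqrt{\Delta/L}$, $B=\Delta/2$ and $a=9\epsilon/K$. Define

$$
\ell_i(x,z)=F(z)+\frac L2\|x-r\mathbf e_i\|^2 .
$$

These losses are $L$-smooth, with initial gaps at most $\Delta$. For every probability vector $\pi$,

$$
G\pi=\big(L(x-r\pi),\ \nabla F(z)\big).
$$

Suppose $S\le\epsilon$ and $\|\nabla F(z)\|\ge a$. The set $J=\{i:s_i\le2\epsilon\}$ has at least $K/2$ elements. For $i\in J$, divide a minimizer $\lambda$ in (1) by $\|\lambda\|_1$ to get a probability vector $\pi^i$, and let $q_i$ be its $i$th entry. Since $\lambda_i\ge1$, we have $\|G\pi^i\|\le2\epsilon q_i$. Bounding the two blocks of $G\pi^i$ separately gives, for $c\le1/8$,

$$
q_i\ge\frac a{2\epsilon},\qquad\Big\|\frac xr-\pi^i\Big\|\le\frac{2\epsilon q_i}{\sqrt{L\Delta}}\le\frac{q_i}4 .
$$

Choose $j\in J$ with the smallest $q_j$. For every $i\in J$, we have $\|\pi^i-\pi^j\|\le q_i/2$, so the $i$th entry of $\pi^j$ is at least $q_i/2\ge a/(4\epsilon)$. Summing over $J$ yields

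$$
1\ge\frac{Ka}{8\epsilon}=\frac98,
$$

a contradiction. Thus $S\le\epsilon$ forces $\|\nabla F(z)\|<a$, and (10) gives $Q=\Omega(K^2L\Delta/\epsilon^2)$. ∎

### Proof of Theorem 5.7

*The losses converge.* Put $R_t=\sum_{r\ge t}(\eta_r\delta_r+L\eta_r^2/2)$. Under Schedule A, $R_0\le Lb^2\pi^2/12$. Under Schedule B, $R_0\le Lb^2(\pi^2/6-1)/\log^22$. In both cases $R_0\le2Lb^2\le H$, and (6) gives the bound on the increases.

By (6), $\ell_i(\theta_t)+R_t$ is nonincreasing. Therefore $\ell_i(\theta_t)$ converges to some $\ell_i^*$, and

$$
\ell_i(\theta_t)\ge\ell_i^*-R_t. \tag{11}
$$

By Assumption 5.3, the iterates are bounded, and so are the gradients and the numbers $w_{t,i}$. Claim 3.1(a) then gives $\kappa>0$ with $\lambda_{t,i}\ge\kappa$ for all $t$ and $i$.

*The schedules.* We show that $\sum_t\eta_t=\infty$, and that each $t$ can be assigned an index $\tau=\tau(t)$ such that

$$
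\sum_t\eta_t\xi_t<\infty,\qquad\text{where}\quad\xi_t=\|\theta_t-\theta_\tau\|+\|d_t-d_\tau\|+\|\lambda_\tau\|_1R_\tau . \tag{12}
$$

For Schedule A, suppose $\sum_t\eta_t<\infty$. Then $k(t)$ is eventually a constant $k$. The pairs $(\theta_\tau,d_\tau)$ at checkpoints with $k(\tau)=k$ are bounded and $2^{-k}$-separated, so there are finitely many. Hence $b_t$ is eventually a positive constant, which makes $\sum_t\eta_t$ diverge. This is a contradiction.

Let $\tau(t)=t$ at checkpoints, and otherwise let $\tau(t)$ be a checkpoint as in (5). Since $b_t$ is nonincreasing, $R_\tau\le Lb_\tau^2\le L2^{-k(\tau)}/\|\lambda_\tau\|_1$. Thus $\xi_t\le(1+L)2^{-k(t)}$. Since $\eta_t\le1$, the step sizes with a given value of $k(t)$ sum to at most $2$. This proves (12).

For Schedule B, $\sum_t\eta_t=\infty$ is immediate. Take $\tau(t)=t$. Claim 3.1(b) gives $\|\lambda_t\|_1\le2/(L\eta_t)$, so

$$
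\sum_t\eta_t\xi_t\le2\sum_t\sum_{r\ge t}\eta_r^2=2\sum_r(r+1)\eta_r^2<\infty .
$$

*The iterates converge to a Pareto optimal point.* Let $Y=\{y:\ell_i(y)\le\ell_i^*\text{ for all }i\}$. This set contains every cluster point, so it is nonempty. Fix $y\in Y$ and put $\Gamma(y)=\sum_i(\ell_i^*-\ell_i(y))\ge0$. By Claim 3.1(a), convexity and (11),

$$
d_\tau^\top(\theta_\tau-y)\ge\sum_i\lambda_{\tau,i}\big(\ell_i(\theta_\tau)-\ell_i(y)\big)\ge\kappa\Gamma(y)-\|\lambda_\tau\|_1R_\tau .
$$

With $C=1+\sup_t\|\theta_t-y\|$ and $\tau=\tau(t)$, it follows that

$$
d_t^\top(\theta_t-y)=d_\tau^\top(\theta_\tau-y)+d_\tau^\top(\theta_t-\theta_\tau)+(d_t-d_\tau)^\top(\theta_t-y)\ge\kappa\Gamma(y)-C\xi_t .
$$

Therefore

$$
\|\theta_{t+1}-y\|^2\le\|\theta_t-y\|^2-2\kappa\Gamma(y)\eta_t+2C\eta_t\xi_t+\eta_t^2 .
$$

The last two terms are summable, so $\|\theta_t-y\|$ converges. Since $\sum_t\eta_t=\infty$, we must also have $\Gamma(y)=0$.

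Take $y$ to be a cluster point $\theta^*$. Then $\|\theta_t-\theta^*\|$ converges and has a subsequence tending to zero, so $\theta_t\to\theta^*$. Any point $y$ that is no worse than $\theta^*$ in every task lies in $Y$. It has $\Gamma(y)=0$, and so has the same losses as $\theta^*$. Hence $\theta^*$ is Pareto optimal. ∎
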